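# Tightness of the Halving Bound for Binary and $d$-ary Relations with Many Types and Comparable Dimensions

Claude

*Autonomous unpublished manuscript*

We consider adversary-directed learning of $n\times m$ binary matrices with at most $k$ row types and $l$ column types. Up to additive constants, the optimal number of mistakes was known to lie between $n\lfloor\log k\rfloor+m\lfloor\log l\rfloor$ and the halving bound $n\log k+m\log l$. We show that it equals $n\log k+m\log l-O(\log^2 n)$ when $n/m$ stays between two positive constants and $k,l$ are fixed with $\min\{k,l\}\ge c\log^2\max\{k,l\}$. Here $c$ is a large constant depending on the range of $n/m$. Consequently, for all but finitely many pairs $d,k\ge2$, the optimal mistake bound for $(k,\ldots,k)$-$d$-ary relations on $[n]^d$ is $dn\log k-O(\log^2n)$. Some restriction on $n/m$ is necessary: if $m=o(n)$ and $l,m\ge\log k$, the optimal number of mistakes per row tends to the piecewise linear interpolation of $\log k$ between powers of two. Finally, for odd $k,l\ge3$ we show that the VC dimension falls short of the halving bound by $\Omega(n+m)$.

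*Key Words:* binary relation; online learning; mistake bound model; Littlestone dimension.

## 1. INTRODUCTION

Goldman, Rivest, and Schapire [4] introduced the online learning of a binary matrix whose rows fall into $k$ types. Nakamura and Abe [10] let the columns fall into $l$ types as well, and extended the problem to $d$ dimensions. For $(k,l)$-binary relations in the adversary-directed model, under a mild condition on $k$ and $l$, they placed the optimal mistake bound between
$$kl+(n-k)\lfloor\log k\rfloor+(m-l)\lfloor\log l\rfloor\qquad\text{and}\qquad kl+n\log k+m\log l.$$
The upper bound is that of the halving algorithm [8]. The rounding in the lower bound comes from its proof [10, Theorem 4.5], which forces a whole number of mistakes in each row, and the same rounding occurs in [4]. Unless $k$ and $l$ are powers of two, the gap is linear in the number of rows or columns. Other work [5, 6, 9] gives efficient learners and bounds in terms of margins. To our knowledge, it leaves this gap open.

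In this paper we ask how far the halving bound can be improved by a learner of unlimited computing power. Our main result (Theorem 3.1) is that it can be improved by at most $O(\log^2n)$, provided that $n$ and $m$ are comparable and that the fixed numbers $k,l$ are large and satisfy $\min\{k,l\}\ge c\log^2\max\{k,l\}$. No divisibility condition is needed. An adversary can thus extract almost exactly $\log k$ mistakes per row, although this number is usually irrational and each trial involves only one row and one column. The result is unconditional. It extends to randomized learners and to $d$-ary relations with equal side lengths (Theorem 4.1).

Two further results show what such an adversary needs. First, it needs many columns. When $m=o(n)$ and $l,m\ge\log k$, we determine the leading term for every $k$ (Theorem 3.2). Its coefficient lies strictly between $\lfloor\log k\rfloor$ and $\log k$ unless $k$ is a power of two. In particular, the lower bound of [10] becomes false if the rounding is simply deleted. Second, the adversary must be adaptive. For odd $k,l\ge3$, every shattered set is smaller than the halving bound by $\Omega(n+m)$ (Theorem 3.3).

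The main proof makes the adversary run a compression circuit inside the unknown part of the matrix. Several ingredients are borrowed. The circuit uses Spielman's codes [11] and the linear-size hashing of Ishai, Kushilevitz, Ostrovsky, and Sahai [7], in the linear form of Druk and Ishai [2]. We make it surjective by a standard argument for covering codes [1]. The use of auxiliary bits to obtain optimal codes from local constraints is familiar in coding theory; see, for example, [13]. The parity obstruction behind Theorem 3.3 resembles the one in Viola's lower bound for storing ternary digits [12].

## 2. PRELIMINARIES

Logarithms are to base 2, and bits are added in $\mathbb F_2$. As in [10], $\mathcal M_{(k,l)}$ is the class of $n\times m$ binary matrices with at most $k$ distinct rows and $l$ distinct columns. A *line* is a row or a column.

In each trial an adversary names an entry, the learner predicts it, and the label is revealed. Let $\mathrm{opt}(k,l;n,m)$ be the least worst-case number of mistakes of a deterministic learner for $\mathcal M_{(k,l)}$. It equals the Littlestone dimension [8]: the largest depth of a complete binary tree of entries in which every branch is consistent with a member of the class.

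Every member of $\mathcal M_{(k,l)}$ has entries $H(x_i,y_j)$ for some *core* $H:X\times Y\to\mathbb F_2$ with $|X|=k$, $|Y|=l$, and some *assignment* $(x,y)\in X^n\times Y^m$. Conversely, all such matrices belong to the class. The halving algorithm therefore gives
$$\mathrm{opt}(k,l;n,m)\le\log|\mathcal M_{(k,l)}|\le kl+n\log k+m\log l.\tag{1}$$

Our adversary fixes a core and maintains a nonempty set $V$ of assignments, initially all of them. Probabilities refer to the uniform distribution on $V$, and a quantity is *known* if it is constant on $V$. The adversary has two moves.

- It may *ask* an entry that is not known. It contradicts the prediction and restricts $V$ accordingly.
- It may *declare* a nonempty subset of $V$ to be the new $V$.

The *loss* of a sequence of moves is the decrease in $\log|V|$ minus the number of entries asked. If the adversary reaches $|V|=1$, it has forced $n\log k+m\log l$ mistakes minus the total loss. An entry is *fair* if it equals 1 with probability $1/2$. Asking a fair entry has loss zero.

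The adversary begins by declaring one *reference line* of each row type and each column type, at constant loss. To *read* a bit of a line is to ask an entry, between that line and a reference line, that equals the bit plus a known constant. A vector of readable bits that is uniform on an affine space can be *read out* by fair entries: keep reading a coordinate that is not yet known.

## 3. LEARNING BINARY RELATIONS

### 3.1. Comparable Numbers of Rows and Columns

**Theorem 3.1.** *For every $\rho\ge1$ there is a constant $c$ with the following property. Fix $k,l\ge2$ with $\min\{k,l\}\ge c\log^2\max\{k,l\}$. If $1/\rho\le n/m\le\rho$, then*
$$\mathrm{opt}(k,l;n,m)\ge n\log k+m\log l-O(\log^2n),$$
*where the implied constant depends on $k,l,\rho$.*

Before giving the proof, we describe the strategy. Most types will be arranged in binary cubes. Once the cube of a line is known, its remaining bits are fair. The identity of the cube is given by a constant expected number of biased bits. The adversary copies these bits into unused fair bits of lines processed earlier, compresses them there, and asks the compressed bits. Each processed line supplies more fair bits than it uses, so the batches can grow geometrically.

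Which bits an entry touches depends on *addresses* that are part of the two types. These must be learned first, by fair entries. For odd $k$, no entry between an untouched row and a reference column is fair. A few *exceptional* types remove this obstacle.

#### 3.1.1. The Core

**Addresses.** Let $A=\mathbb F_2^s$ and $C=2^s$, where $s\ge6$ depends only on $\rho$ and is chosen in Lemma 3.5. The first four bits of an address $\alpha\in A$ are its *team*, *role*, *color*, and *mode*. Its *quadruple* $[\alpha]$ consists of the four addresses that agree with it outside the last two bits.

A *register* is a vector $u\in\mathbb F_2^A$ whose coordinates sum to zero on each quadruple. The space $U$ of registers contains every affine function of the address, including the all-one vector $\mathbf 1$. In a uniform register, different quadruples are independent, and so are any three coordinates. Put $\Omega=A\times U$. Its size $\omega$ is a power of two.

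Let $\Lambda=\log\max\{k,l\}$ and $\delta=1/(2c_1\Lambda)$, where $c_1\ge8$ will depend only on $\omega$. Define the *null cubes*
$$P_0=\mathbb F_2^a,\quad Q_0=\mathbb F_2^b,\qquad a=\lfloor\log(\delta k/\omega)\rfloor,\quad b=\lfloor\log(\delta l/\omega)\rfloor.$$
Taking $c$ large ensures $a,b\ge\log(2\omega)$.

**Exceptional types.** Each exceptional row type $x$ carries a function $\chi_x:Q_0\to\mathbb F_2$. Write $w(q)$ for the first $\log(2\omega)$ coordinates of $q\in Q_0$. Let $r=k\bmod\omega$ and $B=r\omega+b$. The set $X^*$ of exceptional row types consists of the following.

- There are $r$ *units*. Each has a type $x_w$ for every $w\in\mathbb F_2^{\log(2\omega)}$, with $\chi_{x_w}(q)=w_1$ if $w(q)=w$ and $\chi_{x_w}(q)=w_1+1$ otherwise. It has one further type $x_\infty$, with $\chi_{x_\infty}(q)=q_1+1$.
- There are $2b$ *coordinate types*, two for each function $q\mapsto q_i$.
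- There are $(\omega-1)B$ *constant types* for each of the two constant functions.

Thus $|X^*|=r+2\omega B$, and $\omega$ divides $k-|X^*|$.

For $e\in\mathbb F_2$, the *$e$-weight* of $x$ is the fraction of $q\in Q_0$ with $\chi_x(q)=e$. In each unit, call $\{x_\infty\}\cup\{x_w:w_1\ne e\}$ a *bulk $e$-cell*. For every $q$, exactly $\omega$ of its members have $\chi_x(q)=e$. Indeed, if $q_1=e$ these are all its members $x_w$, and otherwise $x_\infty$ takes the place of $x_{w(q)}$. Every other exceptional type of positive $e$-weight is an $e$-cell by itself.

Define a map $\sigma_e:X^*\to\Omega$, constant on $e$-cells, as follows.

- Send $r$ of the $r\omega$ types $x_w$ with $w_1=e$ to each point of $\Omega$. Each has weight $1/(2\omega)$.
- Send all bulk cells and coordinate types, of total weight $B$, to one point.
- Send $B$ constant types of value $e$ to each of the other points.

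Types of weight zero are sent anywhere. Then
$$\text{each point of }\Omega\text{ receives total }e\text{-weight }B+\frac r{2\omega}=\frac{|X^*|}{2\omega}.\tag{2}$$

**Regular types and tests.** Let $X=(\Omega\times P)\cup X^*$, where $|P|=(k-|X^*|)/\omega$. A *regular* row type $(\alpha,u,p)$ consists of an address, a register, and a *position*. Partition $P$ into $P_0$ and cubes $P_1,P_2,\ldots$ of strictly decreasing sizes, using the binary expansion of $|P|-|P_0|$.

The list $\mathcal F$ of *row tests* consists of the following functions on $P\cup X^*$, all of which vanish on $P_0$:

- the indicators of $P_1,P_2,\ldots$;
- for each $i\le\Lambda$, the $i$th coordinate of $p$ in its cube $P_j$, $j\ge1$, taken as zero where undefined;
- the indicators of all single exceptional types and of all subsets of each unit.

Define $Y=(\Omega\times Q)\cup Y^*$ and the list $\mathcal G$ of column tests symmetrically. Each of $X^*,Y^*,\mathcal F,\mathcal G$ has size at most $c_1\Lambda$ for some $c_1\ge8$ depending only on $\omega$. This fixes $c_1$. Taking $c$ large, we also have
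$$|X^*|\le\frac{\delta k}{16\rho},\qquad\omega|P|\ge\frac k2,\qquad|P_0|\le\frac{|P|}8,\qquad|\mathcal G|\le\frac{|P|}2,\tag{3}$$
and the symmetric inequalities for columns.

Set $D(f)=2|P_j|/|P|+2\delta$ if $f$ is the indicator of $P_j$, and $D(f)=2\delta$ for the other tests. Then $\sum_fD(f)\le3$. By (3), we can give each $q\in Q\setminus Q_0$ a *label* $f_q\in\mathcal F$ so that each $f$ labels at least $D(f)|Q|/8$ positions. Put $f_q=0$ for $q\in Q_0\cup Y^*$. Define labels $g_p$ from $\mathcal G$ symmetrically.

**Entries.** Put
$$G\big((\alpha,u,p),(\beta,v,q)\big)=u_\beta+v_\alpha+\begin{cases}f_q(p)&\text{if $\alpha$ and $\beta$ have equal modes,}\\ g_p(q)&\text{otherwise.}\end{cases}$$
On two regular types, let $H=G$. The *$e$-apparent type* $\tilde x$ of $x$ is $x$ itself if $x$ is regular, and $(\sigma_e(x),x)$ if $x$ is exceptional. For exceptional $x$ and regular $y=(\beta,v,q)$, let $e$ be the color of $\beta$ and set
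$$H(x,y)=\begin{cases}G(\tilde x,y)&\text{if }q\notin Q_0,\\ G(\tilde x,y)+\chi_x(q)+\chi_x(0)&\text{if $q\in Q_0$ and $\beta$ has role 1},\\ \chi_x(q)&\text{if $q\in Q_0$ and $\beta$ has role 0}.\end{cases}$$
Entries between a regular row type and an exceptional column type are defined symmetrically. Entries between two exceptional types are zero.

The following properties of $y=(\beta,v,q)$, and their counterparts for rows, are immediate.

**(H1)** If $q\in Q_0$ and $x=(\alpha,u,p)$ is regular, then $H(x,y)=u_\beta+v_\alpha$. In particular, the register of a regular row can be read with the reference types $(\beta,0,0)$.

**(H2)** If $\beta$ has role 1 and color $e$, and either $q=0\in Q_0$ or $q\notin Q_0$, then $H(x,y)=G(\tilde x,y)$ for every $x$. Replacing $v$ by $v+\mathbf 1$ complements all these values.

**(H3)** If a column has known address and register and its position lies in $Q_0$, then its position can be read with the coordinate types.

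#### 3.1.2. Subroutines

The adversary keeps a *stock* of two sorts of items.

A *row block of kind $(\alpha,p,\kappa)$* belongs to a regular row with known address $\alpha$ and known position $p\notin P_0$. It consists of the register coordinates in the quadruple $\kappa$, which are required to be uniform on their eight values and independent of everything else. One row may carry several blocks.

A *column mask of team $\theta$* is a column with a known register and a known address of role 0 and team $\theta$. Its position is uniform on $Q_0$ and independent of everything else. Its *kind* is its team. Column blocks and row masks are defined symmetrically.

We state the subroutines for rows. Their versions for columns use different modes in place of equal modes.

**Lemma 3.1.** *The entry between an untouched row and a column mask is fair. Condition on its value being $e$, and let $(\alpha,u,p)$ be the $e$-apparent type of the row. Then $\alpha$ and the role-1 part of $u$ are jointly uniform. Given them, each $p\in P$ has probability $\omega/k$, and $p\in X^*$ has probability $|X^*|/k$.*

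*Proof.* Let the mask have address $\beta^0$ and register $v$. On regular row types the entry is $u_{\beta^0}+v_\alpha$, by (H1). Since $\beta^0$ has role 0, this is a fair bit independent of $\alpha$, $p$, and the role-1 part of $u$. On exceptional types the entry is $\chi_x(q)$. By (2), these types have total $e$-weight $|X^*|/2$, spread uniformly over $\Omega$. The assertions follow. ∎

The next lemma prevents the learner from making all addresses or positions equal.

**Lemma 3.2 (steering).** *Let $z_1,\ldots,z_N$ be independent fair bits of distinct rows, all readable with one column type $y$. Suppose that some column type $\bar y$ is the complement of $y$. Using $J$ untouched columns and at loss $J\log l$, the adversary can fix $z$ and these columns so that the numbers of zeros and ones in $z$ differ by at most $\lceil N/J\rceil$. No other restriction is placed on $V$.*

*Proof.* Divide the rows into $J$ groups of size at most $\lceil N/J\rceil$. For each group, declare a new column to have type $y$ or $\bar y$, and ask its entries in the group. These entries are fair, and they determine the group's bits up to a common complementation. Now declare the type of the column so that the group's surplus of ones is opposite in sign to the surplus so far. The absolute surplus never exceeds $\lceil N/J\rceil$. The two declarations lose $\log l$ in total. ∎

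We use the following theorem of Spielman [11], with inputs padded if necessary. There is an absolute constant $\delta_0>0$ such that, for each $N$, some linear map $E:\mathbb F_2^N\to\mathbb F_2^{N_1}$ with $N_1=O(N)$ is computed by $O(N)$ two-input XOR gates and sends every nonzero vector to one of weight at least $\delta_0N_1$.

**Lemma 3.3.** *Let $\emptyset\ne S\subseteq\mathbb F_2^N$, $T=\lfloor\log|S|\rfloor$, and $t=\lceil\log(T+1)\rceil$. There is a linear map $h:\mathbb F_2^N\times\mathbb F_2^t\to\mathbb F_2^T$ with $h(S\times\mathbb F_2^t)=\mathbb F_2^T$ that is computed by $O(N)$ XOR gates. The implied constant is absolute.*

*Proof.* The first step follows [7, 2]. Choose $O(N_1)$ positions of an $N_1\times N_1$ matrix that meet every submatrix with at least $\delta_0N_1$ rows and at least $\delta_0N_1$ columns. Random positions suffice, by a union bound over at most $4^{N_1}$ submatrices. Let $R$ have independent fair bits in these positions and zeros elsewhere.

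For nonzero $z$ and $\xi$, the bit $\langle\xi,E^{\top}REz\rangle=\langle E\xi,REz\rangle$ is fair. Hence $E^\top REz$ is uniform for $z\ne0$. Let $h_0(z)$ be its first $T$ coordinates. Reversing a circuit for $E$ gives one for $E^\top$, so $h_0$ needs $O(N)$ gates.

For some $R$, the number of ordered pairs in $S^2$ with equal images is at most $|S|+|S|^2/2^T\le2|S|^2/2^T$. By Cauchy–Schwarz, $I=h_0(S)$ has density at least $1/2$.

If $I$ has a complement of density $\epsilon$, then for uniform $a_1$ the complement of $I\cup(I+a_1)$ has expected density $\epsilon^2$. Repeating this $t$ times, we find $a_1,\ldots,a_t$ such that the complement of $I+\mathrm{span}(a_1,\ldots,a_t)$ has density at most $2^{-2^t}<2^{-T}$. It is therefore empty.

Take $h(z,\zeta)=h_0(z)+\sum_i\zeta_ia_i$. Computing all linear forms in $\zeta$ takes at most $2^t\le2T+2$ gates, and adding them to $h_0$ takes at most $T$ more. ∎

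**Lemma 3.4 (measuring).** *Let $\beta$ have role 1, color $e$, and the same mode as $\alpha$. Consider $N$ rows, independent of the blocks in stock, whose $e$-apparent types have known address $\alpha$ and known coordinate $u_\beta$. Suppose that for a test $f$ the bits $z_i=f(p_i)$ are independent with a common mean $\pi$.*

*At loss $O(\log(N+1))$, the adversary can fix $z$ to a vector of weight within 1 of $\pi N$. The only other restriction on $V$ is that the following blocks, whose positions are otherwise arbitrary, become known:*

1. *at most $N$ column blocks of kinds $(\beta,q,[\alpha])$ with $f_q=f$;*
2. *at most $c_2N$ blocks of kinds $(\alpha,p,[\beta])$ for rows and $(\beta',q,[\alpha])$, $\beta'\in[\beta]$, for columns, where $c_2$ is an absolute constant.*

*Proof.* We may assume $0<\pi<1$. Let $j=\lfloor(N+1)\pi\rfloor$, a mode of the binomial distribution. Apply Lemma 3.3 to the set $S$ of vectors of weight $j$. For the bits $\zeta$, use the coordinates $v_\alpha$ of $t$ column blocks of address $\beta$.

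Call a register coordinate a *wire* for a linear form in $(z,\zeta)$ if it equals that form plus a known constant. Call it *standard* if it is the coordinate $v_\alpha$ of a column of address $\beta$. For row $i$, ask its entry with a new block from item 1. By (H2), this entry is $v_\alpha+z_i$ plus a known constant. It is fair, and asking it makes $v_\alpha$ a standard wire for $z_i$.

The entry between a row block and a column block from item 2 is $u_{\beta'}+v_\alpha$ plus a known constant. If one of these coordinates is a wire and the other is still a fair bit independent of all wires, asking the entry *copies* the wire.

Write $[\beta]=\{\beta,\beta_1,\beta_2,\beta_3\}$. Two standard wires $w_1,w_2$ are added, using six blocks, as follows.

- For $i=1,2$, copy $w_i$ to $u_\beta$ in a new row block. Read the two coordinates other than $u_\beta$ and $u_{\beta_i}$. By the parity constraint, $u_{\beta_i}$ is now a wire for $w_i$. Copy it to a new column block of address $\beta_i$.
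- Copy these two wires to $u_{\beta_1}$ and $u_{\beta_2}$ in a third row block, and read $u_{\beta_3}$. Now $u_\beta$ is a wire for $w_1+w_2$. Copy it to a new column block of address $\beta$.

In this way the adversary obtains wires for all outputs of $h$. Each entry asked so far only determines a fresh fair bit in terms of other bits. Hence there has been no loss, and the distribution of $\zeta$ and of the $N$ rows, with anything correlated with them, is unchanged.

Next the adversary reads the $T$ outputs. Every value in $\mathbb F_2^T$ is possible, so none of these entries is known when it is asked. It then declares a value $(z,\zeta)\in S\times\mathbb F_2^t$ consistent with the answers. These moves multiply $|V|$ by $\pi^j(1-\pi)^{N-j}2^{-t}$. Since $\binom Nj\pi^j(1-\pi)^{N-j}\ge1/(N+1)$, their loss is at most
$$\log(N+1)+\log\binom Nj+t-T\le\log(N+1)+t+1.$$
All wires are now known, and the remaining bits of the used blocks are read out. ∎

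#### 3.1.3. The Adversary

The adversary works in rounds. Between rounds, $V$ is a product whose only unknown parts are the untouched lines and the items in stock.

A round takes $2N$ untouched rows and $2N'$ untouched columns. It divides each of these sets into two equal *teams*, numbered 0 and 1. Figure 1 describes the treatment of the rows of team $\theta$; columns are treated symmetrically. Items produced in a round are not used until the next one. Whenever several positions would serve for a block, the adversary uses them in rotation.

> **Procedure Process-Team($\theta$)**
>
> 1. Give each row its own column mask of team $\theta$, and ask their common entry. Let $e$ be the answer. From now on $(\alpha,u,p)$ denotes the row's $e$-apparent type.
>
> 2. Fix an address $\beta^1$ of team $\theta$, role 1, and color $e$. Read $u_{\beta^1}$ with the type $(\beta^1,0,0)$. Determine the bits of $\alpha$ one at a time by Lemma 3.2. For the $i$th bit use the type $(\beta^1,v,0)$, where $v$ is the $i$th coordinate function on $A$.
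>
> 3. Divide the rows with a given $(e,\alpha)$ evenly among the $C/16$ addresses $\beta$ of team $\theta$, role 1, color $e$, and the same mode as $\alpha$. Read $u_\beta$, unless $\beta=\beta^1$.
>
> 4. By Lemma 3.4, measure the indicators of $P_1,P_2,\ldots$, and then those of the $e$-cells. A row leaves this phase at its first positive test.
>
> 5. Finish each row according to the outcome.
>
>    (a) If $p\in P_j$ with $j\ge1$, return the mask to the stock. Determine the coordinates of $p$ by Lemma 3.2, using types $(\beta,0,q)$ labeled by coordinate tests. Put the row's quadruples of team $1-\theta$ in stock as blocks, and read out the rest of $u$.
>
>    (b) If all tests are negative, then $p\in P_0$. Return the mask and read out $u$. If $\alpha$ has role 0, put the row in stock as a row mask. Otherwise read out $p$.
>
>    (c) If the row lies in an $e$-cell, read out the mask. Then bisect the row's remaining types with reference types $(\beta,0,q)$ labeled by subset tests.
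>
> Lemmas 3.2 and 3.4 are applied separately to each group of rows of the team for which all choices and outcomes so far agree. The choice of mask is ignored in forming groups.

**FIG. 1.** One round for the rows of one team.

**Lemma 3.5.** *For suitable $s$ and $J$ there are constants $N_0,\gamma,\Gamma>0$ with the following property. Suppose that $N,N'\ge N_0$, that $1/(2\rho)\le N/N'\le2\rho$, and that the stock has at least $\Gamma(N+N')$ items of each kind. Then a round can be carried out with $O(1)$ additional untouched lines and loss $O(\log(N+N'))$. It restores the product form of $V$ and increases the stock of each kind by at least $\gamma(N+N')$.*

*Proof.* We first check the moves. By Lemma 3.1 and (H2), the reads in Phases 1–3 are fair, the address bits can be steered, and Lemma 3.4 applies in Phase 4.

In cases (a) and (b), the answer in Phase 1 does not involve the mask's position, by (H1). So the mask is again uniform and independent. The row's position is uniform on its cube. Its register is uniform subject to known values at $\beta^1$, at $\beta$, and at the address of the mask. These three addresses have team $\theta$, so the quadruples of team $1-\theta$ are blocks in case (a).

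In case (c), the map $\sigma_e$ is constant on the cell. The row and mask are therefore uniform on the pairs $(x,q)$ with $x$ in the cell and $\chi_x(q)=e$. For a singleton cell, $q$ is uniform on a subcube. For a bulk cell, $q$ is uniform on $Q_0$, and given $q$ the row is uniform on $\omega$ types of one unit. Thus (H3) and (H2) allow both lines to be determined by fair entries.

The number of groups and of subroutine calls is bounded independently of $N$ and $J$. This gives the claims about loss and additional lines. A round uses $O(N+N')$ items, which gives $\Gamma$.

It remains to compare production with consumption. All counts below hold up to $O((N+N')/J+1)$, with an implied constant independent of $J$. This is because steering, measuring, and even division each split a group in the ideal proportions, up to that error. The learner controls $e,u_{\beta^1},u_\beta$, but by Lemma 3.1 the probabilities used below do not depend on them.

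*Blocks.* Fix a kind $(\beta,q,\kappa)$ of column block. Such blocks come from the column team opposite to the team of $\kappa$. The number produced is
$$\frac{N'}C\cdot\frac\omega l\ge\frac{N'}{2C|Q|}.$$

At most $16N/C^2$ rows receive a given pair $(\alpha,\beta)$ in Phase 3. At most a fraction $D(f)$ of them reach the test $f$. Indeed, $P_0$ and $X^*$ together have probability at most $2\delta$, and $P_j\cup P_{j+1}\cup\cdots$ has probability at most $2|P_j|/|P|$.

The test $f$ labels at least $D(f)|Q|/8$ positions, and $\kappa$ contains four addresses. So item 1 of Lemma 3.4 consumes at most $512N/(C^2|Q|)$ blocks of our kind.

Item 2 consumes our kind only in measurements, of rows or of columns, whose pair of addresses lies in $\kappa\times[\beta]$. There are 16 such pairs, and $\sum_fD(f)\le3$. These measurements thus involve at most $768(N+N')/C^2$ bits, and their blocks are spread over at least $|Q|/2$ positions.

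The total consumption is therefore at most $c_3(N+N')/(C^2|Q|)$ for an absolute constant $c_3$. Choose $s$ so that $C\ge12\rho c_3$. Then the consumption is at most $N'/(4C|Q|)$, half the lower bound on production.

*Masks.* A quarter of the addresses have role 0 and a given team. The number of column masks of that team produced is therefore
$$2N'\cdot\frac14\cdot\frac{\omega|Q_0|}l\ge\frac{\delta N'}4.$$
A mask is consumed only in case (c). By (3), the number consumed is $N|X^*|/k\le\delta N'/8$.

Row blocks and row masks are symmetric. Taking $J$ and then $N_0$ large makes the error terms smaller than half of each surplus. ∎

*Proof of Theorem 3.1.* Let $n$ be large. Set aside $\lceil\log^2n\rceil$ rows and as many columns. They supply the reference lines, the initial stock, and the lines used for steering. Let $n'$ and $m'$ be the numbers of remaining rows and columns.

Put $\gamma'=\gamma/(2\Gamma)$. Choose $\tau_j=\tau_1(1+\gamma')^{j-1}$ for $1\le j\le L$, with $\sum_j\tau_j=1$. Take $L$ as large as possible subject to $\tau_1\min\{n',m'\}$ exceeding a sufficiently large constant. Then $L=O(\log n)$ and $\tau_1n=O(1)$.

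Round $j$ has $N=\lfloor\tau_jn'/2\rfloor$ and $N'=\lfloor\tau_jm'/2\rfloor$. These numbers satisfy the size and ratio conditions of Lemma 3.5, and
$$\tau_j(n'+m')/4\le N+N'\le\tau_j(n'+m')/2.$$

We claim that round $j$ starts with at least $\Gamma\tau_j(n'+m')/2$ items of each kind. For $j=1$ this is a constant number, and the adversary obtains the items by declarations at constant loss. Round $j$ adds at least $\gamma\tau_j(n'+m')/4$ items of each kind, which proves the claim for $j+1$.

All rounds can therefore be carried out, with total loss $O(\log^2n)$. They use only $O(\log n)$ of the lines set aside. Finally, the adversary reads out the stock and declares the types of the $O(\log^2n)$ untouched lines. Now $|V|=1$, and the total loss is $O(\log^2n)$. ∎

Note that Theorem 3.1 also settles the randomized problem in the same range. Filmus, Hanneke, Mehalel, and Moran [3] show that the optimal expected number of mistakes is half the supremum, over shattered binary trees, of the expected length of a random branch. This supremum is at least $\mathrm{opt}$. It is at most $\log|\mathcal M_{(k,l)}|$, since the expected length is the entropy of the leaf reached. The randomized optimum is thus within $O(\log^2n)$ of $\frac12(n\log k+m\log l)$.

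### 3.2. Few Columns

For real $x$ with $2^j\le x\le2^{j+1}$, where $j\ge0$ is an integer, define
$$\lambda(x)=j+\frac{x-2^j}{2^j}.$$
This function is concave and satisfies $\lambda(2x)=\lambda(x)+1$. We have $\lambda(x)\le\log x$, with equality only at powers of two.

**Theorem 3.2.** *Fix $k,l\ge2$ with $l\ge\log k$. If $\log k\le m\le n$, then*
$$n\lambda(k)\le\mathrm{opt}(k,l;n,m)\le n\lambda(k)+O(\sqrt{nm}).$$

The upper bound is a case of the following lemma.

**Lemma 3.6.** *Fix $k,l\ge2$. Let $W$ be a set of $\nu$ lines, with $n_0$ rows and $m_0$ columns outside $W$. A complete tree shattered by $\mathcal M_{(k,l)}$, all of whose entries lie on lines of $W$, has depth at most*
$$n_0\lambda(k)+m_0\lambda(l)+O\big(\sqrt{(\nu+1)(n+m)}\big).$$

*Proof.* Let a *hypothesis* be a core together with types for the lines in $W$. With $\Lambda=\log\max\{k,l\}$, there are $Z\le2^{kl+\Lambda\nu}$ hypotheses.

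Fix a hypothesis and a node of the tree. Each line $i\notin W$ has a set $S_i$ of types consistent with the labels leading to that node. If the hypothesis has a consistent extension, give it weight $\exp(\eta\sum_i\lambda(|S_i|))$. Otherwise give it weight zero. Here $0<\eta\le\eta_0=\min\{1/2,4/\Lambda^2\}$.

Move to a random child. If the hypothesis forces the label, its expected weight is halved. Otherwise one set $S_i$ splits into nonempty parts of sizes $s_0$ and $s_1$. Concavity gives
$$\frac{\lambda(s_0)+\lambda(s_1)}2\le\lambda(s_0+s_1)-1,$$
and we also have $|\lambda(s_0)-\lambda(s_1)|\le\Lambda$. In both cases the expected weight is multiplied by at most
$$\exp(-\eta)\cosh(\eta\Lambda/2)\le\exp(-\eta+\eta^2\Lambda^2/8).$$

At every leaf the total weight is at least 1. With $\Phi=n_0\lambda(k)+m_0\lambda(l)$, the depth $T$ therefore satisfies
$$T\le\frac{\Phi+\eta^{-1}\ln Z}{1-\eta\Lambda^2/8}\le(\Phi+\eta^{-1}\ln Z)(1+\eta\Lambda^2/4).$$
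Take $\eta=\eta_0\sqrt{(\nu+1)/(n+m+1)}$. ∎

*Proof of Theorem 3.2.* For the upper bound, let $W$ be the set of all columns.

For the lower bound, put $j=\lfloor\log k\rfloor$. The adversary contradicts the learner on every entry of the first $j$ columns. If $k>2^j$, it then selects the $k-2^j$ most frequent of the $2^j$ row patterns. In column $j+1$ it contradicts the learner on the rows with those patterns, and sets the other entries to zero. All further columns copy the first.

The resulting matrix has at most $k$ row types and at most $\lceil\log k\rceil\le l$ column types. The learner has made at least $nj+n(k-2^j)/2^j=n\lambda(k)$ mistakes. ∎

Note that the choice $l=2^k$ gives the $k$-binary relations of [4]. For example, with three row types and $2\le m=o(n)$, the optimal mistake bound is $(3/2+o(1))n$.

### 3.3. Shattered Sets

**Theorem 3.3.** *For fixed odd $k,l\ge3$, the VC dimension of $\mathcal M_{(k,l)}$ is at most $n\log k+m\log l-\Omega(n+m)$ as $n+m\to\infty$.*

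*Proof.* View a shattered set of $T$ entries as a bipartite graph on the rows and columns. Let $\nu$ be the size of a maximum matching. By König's theorem, $\nu$ lines cover the set. We have $\lambda(k)<\log k$ and $\lambda(l)<\log l$. Hence Lemma 3.6 proves the assertion if $\nu\le\epsilon(n+m)$, for a sufficiently small constant $\epsilon>0$.

Suppose that $\nu>\epsilon(n+m)$. Call a labeling of the set *balanced* if its fraction of ones on the matching is within $1/(4kl)$ of $1/2$. For large $\nu$, at least half of the $2^T$ labelings are balanced.

For a fixed core and a uniform assignment, the labels on the matching are independent. Since $kl$ is odd, their common mean differs from $1/2$ by at least $1/(2kl)$. By Hoeffding's inequality, the labeling is balanced with probability at most $\exp(-\nu/(8k^2l^2))$. Summing over cores gives
$$2^{T-1}\le2^{kl}k^nl^m\exp\big(-\nu/(8k^2l^2)\big),$$
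which proves the assertion. ∎

For odd $k,l$ in the range of Theorem 3.1, the Littlestone dimension therefore exceeds the VC dimension by $\Theta(n)$.

## 4. LEARNING GENERAL $d$-ARY RELATIONS

For $\vec k=(k_1,\ldots,k_d)$, let $\mathcal M_{\vec k}$ be the class of binary arrays on $[n]^d$ with at most $k_j$ distinct $(d-1)$-dimensional slices in direction $j$, for each $j$. Let $c$ be the constant of Theorem 3.1 for $\rho=1$.

**Theorem 4.1.** *Fix $\vec k$ with all $k_j\ge2$. Suppose that the dimensions can be divided into two nonempty sets whose products of type numbers, $k'$ and $l'$, satisfy $\min\{k',l'\}\ge c\log^2\max\{k',l'\}$. Then the optimal deterministic mistake bound for $\mathcal M_{\vec k}$ in the adversary-directed model is*
$$n\sum_{j=1}^d\log k_j\pm O(\log^2n).$$
*The condition holds for $\vec k=(k,\ldots,k)$ for all but finitely many pairs $d,k\ge2$.*

*Proof.* The halving algorithm makes at most $\prod_jk_j+n\sum_j\log k_j$ mistakes.

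For the lower bound, let $I$ be the first set of dimensions. Regard a $k'\times l'$ core as an array of size $k_1\times\cdots\times k_d$. A row type is then a tuple of types for the dimensions in $I$. Give its components to index $i$ of those dimensions when it is the type of row $i$, and treat the columns and the other dimensions in the same way.

Every $n\times n$ matrix in $\mathcal M_{(k',l')}$ thus appears in a member of $\mathcal M_{\vec k}$, on the entries whose coordinates are constant on $I$ and constant off $I$. Theorem 3.1 gives the lower bound.

For equal type numbers, take $k'=k^{\lfloor d/2\rfloor}$ and $l'=k^{\lceil d/2\rceil}\le(k')^2$. The condition holds once $k'$ exceeds an absolute constant, which excludes only finitely many pairs $(d,k)$. ∎

## 5. CONCLUDING REMARKS

With many types and comparable dimensions, as specified in Theorems 3.1 and 4.1, the adversary-directed upper bound of [10] can be improved only by a polylogarithmic additive term. With few columns it can be improved by a linear term whenever $k$ is not a power of two, and Theorem 3.2 gives the exact coefficient.

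The constant $c$ in our proof is very large. We do not know whether the halving bound has the right leading coefficient for small square cases such as $(k,l)=(3,3)$. Nor do we know this for $k$-binary relations with $m=\Theta(n)$, where $l=2^k$ lies outside the range of Theorem 3.1. It is also open whether the term $O(\log^2n)$ can be replaced by a constant.
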